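# The number of imputations needed for an exact Metropolis move

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis EM algorithm of Gaetan and Yao uses $m$ imputations to make a move that is exactly reversible for the $m$-th power of an intractable likelihood. We determine what such moves must cost. We consider all sequential rules that draw exact imputations, see the complete-data density only through its ratios in the parameter, and are exact in every model with positive densities. In each such model, and for every real $|m|\ge1$, the least expected number of imputations for a round trip between two parameter values is within absolute constant factors of $|m|+m^2D^2$. Divided by $m^2$, it tends to $D^2/2$. The distance $D$ is explicit and depends only on the conditional laws of the missing data. The rules attaining these bounds are tuned to the model, but their exactness does not depend on the tuning. The case $m=-1$ is that of the exchange algorithm. For $m=1$ we also show that a reweighted data augmentation sampler is optimal in Dirichlet form, up to a factor 4, among samplers of this kind that retain only the parameter between iterations.

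Keywords: Incomplete data, Simulated annealing, Data augmentation, Exchange algorithm, Thermodynamic length.

## 1 Introduction

In an incomplete data model the likelihood is an integral $g(\theta)=\int f(z,\theta)dz$ over the missing data $z$. The observed data are fixed and are dropped from the notation. Stochastic versions of the EM algorithm avoid this integral by drawing imputations from the conditional density $h_\theta=f(\cdot,\theta)/g(\theta)$, and their cost is measured by the number of such draws.

Gaetan and Yao (2003) showed that imputations suffice for simulated annealing on $g$. Given a proposed move from $\theta$ to $\theta'$, their Metropolis EM (MEM) algorithm draws $Z_1,\dots,Z_m$ from $h_\theta$ and accepts with probability
$$1\wedge\prod_{i=1}^m\frac{f(Z_i,\theta')}{f(Z_i,\theta)}.\tag{1·1}$$
Let $a$ and $a'$ be the overall acceptance probabilities of this move and of the opposite one. Whatever the model,
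$$g(\theta)^m\,a=g(\theta')^m\,a' ,\tag{1·2}$$
so that $m$ acts as an inverse temperature.

This identity is expensive. With $A=\int(h_\theta h_{\theta'})^{1/2}dz$ we have $aa'\le A^{2m}$. Going from $\theta$ to $\theta'$ and back therefore takes at least $2mA^{-m}$ imputations on average. In regular models this is exponential in both $m$ and the sample size. A different rule could impute at other parameter values, choose them adaptively and stop at a random time. We ask for the least cost at which any rule can obtain (1·2).

Write $E_t$ and $\mathrm{Var}_t$ for the mean and variance under $h_t$, and put $\Delta u=E_{\theta'}u-E_\theta u$. The answer is given by the *imputation distance*
$$D=\sup\{\Delta u:\ u\text{ bounded},\ \mathrm{Var}_t\,u\le1\text{ for all }t\in\Theta\}.\tag{1·3}$$
Let $C_m$ be the least expected number of imputations for a round trip in a given model. The infimum is over rules which, like (1·1), use exact imputations and ratios of $f$ only, and satisfy (1·2) in every model with $f>0$. Theorem 1 implies that
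$$\tfrac25\,(|m|+m^2D^2)\le C_m\le64\,(|m|+m^2D^2)\quad(|m|\ge1),\qquad \lim_{m\to\infty}\frac{C_m}{m^2}=\frac{D^2}{2}.$$
No smoothness or compactness is assumed. The lower bounds apply even to rules designed with full knowledge of the model. The upper bounds use such knowledge for tuning, and they count imputations only.

Since $D$ does not involve $g$, the depth of the valley between two modes has no effect on the order of the optimal cost. For integer $m$, that order is attained by the rule (1·1) itself, once each imputation is replaced by a suitable random path.

Section 2 reviews earlier work. Section 3 defines the class of rules and introduces path imputations. Section 4 proves the lower bounds, the sharp constant, and an optimality property of data augmentation when $m=1$. Section 5 contains three analytical examples, one of which identifies $D$ with the thermodynamic length in regular large samples.

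## 2 Earlier work

### Replicated missing data

The power $g^m$ is the marginal of a model with $m$ copies of the missing data. This fact underlies MEM, the SAME algorithm (Doucet *et al.*, 2002), the method of Jacquier *et al.* (2007) and the interacting particle Langevin algorithm (Akyildiz *et al.*, 2023). For $m=1$, the Gibbs sampler on $(\theta,z)$ is data augmentation (Tanner and Wong, 1987). These papers analyse particular algorithms.

### The exchange algorithm and Bernoulli factories

If $f(z,\theta)$ is the unnormalized density of a data set $z$, then $g$ is a normalizing constant and enters the posterior with exponent $m=-1$. The exchange algorithm (Murray *et al.*, 2006) obtains (1·2) in this case. Its acceptance rate can be raised by bridging, as in that paper, or by averaging acceptance ratios (Andrieu *et al.*, 2018). Bernoulli factories give other exact rules (Vats *et al.*, 2022). For factories driven by a single coin, lower bounds of Cramér–Rao type are known; see Mendo (2019).

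### Ratios of normalizing constants

The variance of path sampling for $\log\{g(\theta')/g(\theta)\}$ is governed by a Riemannian length (Gelman and Meng, 1998), known in physics as the thermodynamic length (Crooks, 2007). Vardi (1985) and Kong *et al.* (2003) study efficient estimation from samples drawn at fixed parameter values. From Kong *et al.* we take the idea of treating the dominating measure as the unknown. Kolmogorov (2018) gives a worst-case lower bound for the approximate computation of such ratios in Gibbs families.

To our knowledge, the optimal cost of an exact move in a given model, over all adaptive rules, has not been determined before, even in order of magnitude for $m=\pm1$.

## 3 MEM with path imputations

Let $\Theta$ be a Borel subset of $\mathbb R^p$ and fix $\theta\ne\theta'$ in $\Theta$. A *model* consists of a $\sigma$-finite measure $dz$ on a countably generated space and a measurable $f>0$ with $g(t)<\infty$ for all $t$. We write $r=g(\theta')/g(\theta)$.

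A *procedure* is a measurable randomized algorithm that requests imputations one at a time, at points of $\Theta$ that may depend on everything seen so far. With each imputation $Z$ it receives the ratios $f(Z,t)/f(Z,s)$, $s,t\in\Theta$. It has no other access to the model, and it must stop almost surely in every model. It may contain constants or functions computed from one particular model. These stay fixed when it is run in another model.

A *rule* at inverse temperature $m\in\mathbb R\setminus\{0\}$ is a pair of procedures, each ending in acceptance or rejection, whose acceptance probabilities $a,a'$ satisfy (1·2) in every model. Let $N,N'$ be their expected numbers of imputations in a given model. The *cost* of the rule in that model is
$$N/a+N'/a',$$
taken to be infinite if $a=0$. This is the expected number of imputations spent by the resulting two-state chain on a round trip. The infimum of the cost over all rules is $C_m$.

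**Lemma 1** *In every model, $C_m$ depends only on $|m|$ and is nondecreasing in $|m|$. It is unchanged if (1·2) is only required to hold up to a positive factor that is the same for all models.*

*Proof.* Exchanging the two procedures changes $m$ into $-m$. Running a procedure with a fixed probability, and otherwise rejecting at once, multiplies $a$ by that probability and leaves $N/a$ unchanged. This removes any fixed factor.

For monotonicity we use the following factory (Mendo, 2019, Theorems 1 and 2). Let $0<\gamma<1$ and repeat a procedure, accepting as soon as a run accepts. After the $i$-th unsuccessful run, stop and reject with probability $\gamma/i$. The acceptance probability is $a^\gamma$ and the expected number of runs is $a^{\gamma-1}$. Applied to both procedures of a rule at $m$, this gives a rule at $\gamma m$. By Wald's identity the cost is the same. ∎

For example, we may multiply the product in (1·1) by the value that $r^{-m}$ takes in a given model, and by its reciprocal for the opposite move. We call this the *centred* version. It satisfies (1·2) up to a fixed factor. In the given model, both its acceptance probabilities equal the overlap $\int h_\theta^{\otimes m}\wedge h_{\theta'}^{\otimes m}$.

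We next decide where to impute. A *design* is a vector $w$ of positive weights summing to 1 on a finite set $T\subset\Theta$ containing $\theta$ and $\theta'$. Let $R(w)$ be the smallest constant such that
$$(\Delta u)^2\le R(w)\sum_{t\in T}w_t\mathrm{Var}_t\,u\quad\text{for all bounded }u.\tag{3·1}$$
The following duality is of the kind introduced by Elfving (1952).

**Lemma 2** *We have $\inf_wR(w)=D^2<\infty$.*

*Proof.* Clearly $R(w)\ge D^2$. The triangle inequality in $L^2(h_s\wedge h_t)$ gives
$$|E_su-E_tu|\Big(\int h_s\wedge h_t\Big)^{1/2}\le(\mathrm{Var}_su)^{1/2}+(\mathrm{Var}_tu)^{1/2}.\tag{3·2}$$
All overlaps are positive, so $D<\infty$.

Define $D_T$ as in (1·3), with constraints for $t\in T$ only. We first show that $\inf_TD_T=D$. Choose $t_1=\theta,t_2=\theta',t_3,\dots$ such that the $h_{t_i}$ are dense in $\{h_t\}$ for the $L^1$ norm. Suppose that $D_T>d$ for every finite $T$. There are then bounded $u_n$ with $E_\theta u_n=0$, $\Delta u_n\ge d$ and $\mathrm{Var}_{t_i}u_n\le1$ for $i\le n$.

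By (3·2), this sequence is bounded in each $L^2(h_{t_i})$. It is therefore bounded in $L^2(\sum_i\epsilon_ih_{t_i})$ for suitable $\epsilon_i>0$. By weak compactness and Mazur's lemma, convex combinations of its tails converge in that space to some $u$. This limit satisfies $\Delta u\ge d$ and $\mathrm{Var}_{t_i}u\le1$ for all $i$. Truncation at $\pm K$ does not increase variances, and by density the truncated function satisfies the constraint at every $t$. Letting $K\to\infty$ gives $D\ge d$.

Now let $b>D^2$ and choose $T$ with $D_T^2<b$. We may assume $h_\theta\ne h_{\theta'}$, since otherwise $R(w)=0$. Consider the vectors $x\in\mathbb R^T$ that dominate $(\mathrm{Var}_tu)_{t\in T}$ for some bounded $u$ with $\Delta u=1$. They form a convex set that does not meet $\{x:\max_tx_t<1/b\}$. A separating hyperplane gives a probability vector $w$ with $R(w)\le b$. Mixing in a small uniform component makes all weights positive, with an arbitrarily small loss. ∎

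Fix a design $w$ and positive guesses $\hat g(t)$ of the likelihood on $T$. Put
$$\hat f(z,t)=f(z,t)/\hat g(t),\qquad \bar f(z)=\tfrac12\{\hat f(z,\theta)+\hat f(z,\theta')\}.$$
Consider the Markov jump process which, for each $t\in T$, replaces its state $z$ by a new imputation from $h_t$ at rate $w_t\hat f(z,t)/\bar f(z)$. This is a time change of a simulated tempering chain (Marinari and Parisi, 1992). We place each imputation at a random position in a window of this process, a device used by Besag and Clifford (1989) and Neal (1994). Let $k$ be a positive integer and $\ell>0$.

**MEM with path imputations:**

1. Draw $Z$ from $h_\theta$ and $U$ uniformly on $[0,\ell]$. Set $X_U=Z$. Run the jump process forwards on $[U,\ell]$, and run an independent copy backwards on $[0,U]$.
2. Compute
$$F(X)=\frac1\ell\int_0^\ell\frac{f(X_s,\theta)}{\bar f(X_s)}ds,\qquad F'(X)=\frac1\ell\int_0^\ell\frac{f(X_s,\theta')}{\bar f(X_s)}ds .$$
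3. With $k$ independent paths $X^1,\dots,X^k$, accept $\theta'$ with probability $1\wedge\prod_iF'(X^i)/F(X^i)$.

For the opposite move, exchange $\theta$ and $\theta'$ and keep $w$, $\hat g$ and $\ell$.

**Lemma 3** *This is a rule at inverse temperature $k$ for every choice of $w$, $\hat g$ and $\ell$. Suppose that, in a given model, $R(w)\le R$ with $R>0$, and $\kappa^{-1}\le g/\hat g\le\kappa$ on $T$. If $\ell=4\kappa^2kR$, then*
$$a\ge\tfrac12(1\wedge r^k),\qquad N,N'\le k+8\kappa^4k^2R .$$
*If $\kappa=1$, the centred version has cost at most $4k+16k^2R$.*

*Proof.* Every jump draws from one of finitely many laws. Each subsequent holding time therefore exceeds a fixed positive number with conditional probability bounded below, so the process does not explode. Under $\bar f(z)dz$, the flow from $dz$ to $dz'$ is
$$\sum_tw_t\frac{g(t)}{\hat g(t)}h_t(z)h_t(z')\,dz\,dz' .\tag{3·3}$$
This measure is finite and symmetric, so the process is reversible for $\bar f(z)dz$.

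Let $\Pi$ be the finite measure on paths obtained by starting from $\bar f(z)dz$. By reversibility, a path built around $X_s\sim h_\theta$ has density $h_\theta(X_s)/\bar f(X_s)$ with respect to $\Pi$. Hence the path of Step 1 has density $H=F/g(\theta)$. For the opposite move the density is $H'=F'/g(\theta')$. Thus
$$g(\theta)^ka=\int\Big(\prod_iF(X^i)\Big)\wedge\Big(\prod_iF'(X^i)\Big)d\Pi^{\otimes k}=g(\theta')^ka',$$
which is the computation of Gaetan and Yao for the enlarged missing data.

We now bound the distance between $H$ and $H'$ by a resolvent argument, as in Kipnis and Varadhan (1986). The difference $H'-H$ is the time average of the bounded function $\rho=(h_{\theta'}-h_\theta)/\bar f$. Let $P_s$ be the semigroup, $G$ the generator and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\bar f)$. For $\delta>0$, the bounded function $v=\int_0^\infty e^{-\delta s}P_s\rho\,ds$ solves $\delta v-Gv=\rho$. Since $\langle\rho,v\rangle=\Delta v$, (3·3) and (3·1) give
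$$\langle\rho,v\rangle\ge-\langle v,Gv\rangle=\sum_tw_t\frac{g(t)}{\hat g(t)}\mathrm{Var}_tv\ge\frac{\langle\rho,v\rangle^2}{\kappa R}.$$
Reversibility implies $\langle\rho,P_s\rho\rangle\ge0$. Letting $\delta\to0$ yields $\int_0^\infty\langle\rho,P_s\rho\rangle ds\le\kappa R$, and therefore
$$\int(H'-H)^2d\Pi=\frac2{\ell^2}\int_0^\ell(\ell-s)\langle\rho,P_s\rho\rangle ds\le\frac{2\kappa R}{\ell}.$$

The time change was chosen so that, on every path,
$$\frac{g(\theta)}{\hat g(\theta)}H+\frac{g(\theta')}{\hat g(\theta')}H'=2 .$$
Hence $H+H'\ge2/\kappa$ and $H,H'\le2\kappa$. It follows that
$$\int(\sqrt H-\sqrt{H'})^2d\Pi\le\int\frac{(H-H')^2}{H+H'}d\Pi\le\frac{\kappa^2R}\ell=\frac1{4k}.$$
The squared total variation distance between the $k$-fold products is at most $k$ times the left side. Their overlap is therefore at least $1/2$, and $a\ge\frac12(1\wedge r^k)$.

The total mass of (3·3) is at most $\kappa$. A path thus needs at most $1+2\kappa^2\ell$ imputations on average, which bounds $N$ and $N'$. If $\kappa=1$, then $H+H'=2$ and $N+N'=2k(1+\ell)$. The centred version has $a=a'\ge1/2$, so its cost is at most $4k(1+\ell)$. ∎

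The rule accepts at least half as often as the Metropolis rule that evaluates $g$. For this, the likelihood need only be guessed to within a constant factor, however large $k$ is.

## 4 The optimal number of imputations

### 4·1 *Lower bounds for exact samplers*

We prove the lower bounds for whole Markov chains. Fix $m>0$ and a finite nonzero measure $\lambda$ on $\Theta$. A *sampler* is a procedure with input $\theta_0$ and output $\theta_1$ that leaves $\pi\propto g^m\lambda$ invariant in every model where $\int g^md\lambda<\infty$. It need not be reversible.

In a given model, take $\theta_0\sim\pi$. Let $W(B)$ be the expected number of imputations requested at points of $B$, and put
$$W_0(B)=P(\theta_0\in B,\ \theta_1\ne\theta_0),\qquad\mathcal E(\varphi)=\tfrac12E\{\varphi(\theta_1)-\varphi(\theta_0)\}^2 .$$

**Lemma 4** *If $W(\Theta)<\infty$, then $\lceil m\rceil W_0\le W$. Moreover, for every bounded $u$, the function $\varphi(t)=E_tu$ satisfies*
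$$\mathcal E(\varphi)\le\frac2{m^2}\int\mathrm{Var}_tu\;W(dt).\tag{4·1}$$

*Proof.* Let $B$ be a ball with rational centre and radius, and let $M\ge2$. Add to the latent space an atom $z_*$ of mass 1, with $f(z_*,t)=(M-1)g(t)$ on $B$ and $f(z_*,t)=g(t)$ off $B$. The new likelihood is $Mg$ on $B$ and $2g$ off $B$. An imputation is drawn from the old model with probability $1/M$ on $B$, and with probability $1/2$ off $B$.

Let $\Omega_n$ be the event that $\theta_0\in B$, $\theta_1\notin B$, and at most $n$ imputations are used, fewer than $\lceil m\rceil$ of them in $B$. In the new model, invariance implies that the flows out of $B$ and into $B$ are equal. Bounding the first from below and the second from above gives
$$M^{m-\lceil m\rceil+1}\,2^{-n}P(\Omega_n)\le2^m,$$
where $P$ refers to the old model. Letting $M\to\infty$ shows that $P(\Omega_n)=0$.

Almost surely, then, every rational ball containing $\theta_0$ but not $\theta_1$ receives at least $\lceil m\rceil$ requests. There are finitely many requests in all. So whenever $\theta_1\ne\theta_0$, at least $\lceil m\rceil$ of them are made at $\theta_0$ itself. This proves the first claim.

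For (4·1), consider the model $f(z,t)e^{su(z)}$, which has the same ratios as $f$. Let $Q_s$ be the law of $(\theta_0,\theta_1)$ when $\theta_0$ has the unperturbed law $\pi$ and the imputations come from this model. The relative entropy of $h_t$ with respect to its perturbation is
$$\log E_te^{s(u-E_tu)}\le\tfrac12s^2e^{2|s|\|u\|_\infty}\mathrm{Var}_tu .$$
Apply the chain rule to the procedure stopped after $i$ requests, and let $i\to\infty$. With $I=\int\mathrm{Var}_tu\,W(dt)$, we obtain
$$\mathrm{KL}(Q_0\|Q_s)\le\tfrac12s^2I+o(s^2).$$
In particular, $Q_s\to Q_0$ in total variation as $s\to0$.

Put $\eta=\varphi(\theta_1)-\varphi(\theta_0)$. The perturbation multiplies $g(t)^m$ by $(E_te^{su})^m=1+sm\varphi(t)+O(s^2)$, uniformly in $t$. Invariance in the perturbed model therefore gives
$$Q_s(\eta)=-sm\,Q_s\{\varphi(\theta_0)\eta\}+O(s^2)=sm\,\mathcal E(\varphi)+o(s).$$
Also $Q_0(\eta)=0$ and $Q_s(\eta^2)\to2\mathcal E(\varphi)$. The variational inequality for relative entropy, applied to $-sm\eta/2$, now gives
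$$0\le\mathrm{KL}(Q_0\|Q_s)+\log Q_s(e^{-sm\eta/2})\le\tfrac12s^2I-\tfrac14s^2m^2\mathcal E(\varphi)+o(s^2).$$
This proves (4·1). ∎

### 4·2 *An efficient random walk step*

Path imputations attain (4·1) only up to a constant factor. To remove that factor we pool imputations from several parameter values and discard their labels. We then update the label counts by overrelaxation (Adler, 1981).

**Lemma 5** *Fix a model with $h_\theta\ne h_{\theta'}$ and likelihood ratio $r$, a design $w$, and $\varepsilon>0$. There are an integer $n$ and a procedure that uses at most $n$ imputations and returns a bounded integer $\xi$ such that:*

1. *in every model, with likelihood ratio $\tilde r$, we have $P(\xi=1)>0$ and $P(\xi=l)=(\tilde r/r)^lP(\xi=-l)$ for all $l$;*
2. *in the fixed model, $E\xi^2\ge\{4/R(w)-\varepsilon\}n$.*

*Proof.* In the fixed model put $\mu=\sum_tw_th_t$ and $p_t=w_th_t/\mu$, and define
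$$\Sigma=\int\{\mathrm{diag}(p)-pp^{\mathsf T}\}\mu\,dz .$$
Since all $p_t$ are positive, the null space of $\Sigma$ consists of the constant vectors. Let $e\in\mathbb R^T$ have entries $1$ at $\theta'$, $-1$ at $\theta$ and $0$ elsewhere. Solve $\Sigma v=e$ and set $u=v^{\mathsf T}p$. Then $E_tu=v_t-e_t/w_t$ and $u\mu=\sum_tw_tv_th_t$. Hence $\sum_tw_t\mathrm{Cov}_t(u,u_1)=\Delta u_1$ for every bounded $u_1$. By the Cauchy–Schwarz inequality, $u$ is extremal in (3·1), and
$$R:=R(w)=\Delta u=\sum_tw_t\mathrm{Var}_tu=e^{\mathsf T}v-\sum_te_t^2/w_t>0 .\tag{4·2}$$

*Construction.* Take $K>0$, a large $n$, and $J=\lfloor K\sqrt n\rfloor$. Let $\nu^0=nw+O(1)$ be an integer vector with sum $n$, and put $\nu^j=\nu^0+je$. For $\mathbf z=(z_1,\dots,z_n)$, let $B(\nu|\mathbf z)$ be the probability that independent labels with laws $p(z_1),\dots,p(z_n)$ have counts $\nu$. Let $B(\nu)$ be the multinomial $(n,w)$ probability of $\nu$. Define
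$$q_j(\mathbf z)=\frac{B(\nu^j|\mathbf z)}{B(\nu^j)}\ \ (|j|\le J),\qquad Y=n^{-1/2}\Big\{\sum_ip(z_i)-\nu^0\Big\},\qquad S=v^{\mathsf T}Y,$$
and $q_j=0$ for $|j|>J$.

Choose $j$ uniformly in $\{-J,\dots,J\}$. Draw $\nu^j_t$ imputations at each $t\in T$, and shuffle them to obtain $\mathbf z$. Put $j'=\lfloor2\sqrt nS/R\rfloor-j$. Return $\xi=j'-j$ with probability $1\wedge q_{j'}/q_j$, and return $\xi=0$ otherwise.

*Exactness.* In another model $\tilde f$, the procedure computes $p_t\propto w_t\tilde f(z,t)/g(t)$. Summing over labellings shows that the density of $\mathbf z$ given $j$ is
$$q_j(\mathbf z)\prod_t\{g(t)/\tilde g(t)\}^{\nu_t^j}\prod_i\sum_t\frac{w_t\tilde f(z_i,t)}{g(t)} .$$
This depends on $j$ only through $q_j(\mathbf z)(\tilde r/r)^{-j}$. For fixed $\mathbf z$ the map $j\mapsto j'$ is an involution. Hence $(\tilde r/r)^j$ times the probability of an accepted transition from $j$ to $j'$ is symmetric in $(j,j')$. Summing over $j'-j=l$ gives the identity in statement 1.

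*Variance.* Return to the fixed model and let $n\to\infty$. Uniformly in $j$, we have $Y=O_P(1)$ and $n^{-1}\sum_ip(z_i)p(z_i)^{\mathsf T}\to\int pp^{\mathsf T}\mu\,dz$ in probability. All entries of the limit are positive. Given $\mathbf z$, the characteristic function of the label counts at $\alpha\in\mathbb R^T$ has modulus at most
$$\exp\Big[-\frac12\sum_{s,t}\{1-\cos(\alpha_s-\alpha_t)\}\sum_ip_s(z_i)p_t(z_i)\Big].$$
Take $\alpha_\theta=0$ and the other coordinates in $[-\pi,\pi]$. With probability tending to one, this bound is at most $\exp(-cn|\alpha|^2)$ for a fixed $c>0$. Fourier inversion and dominated convergence then give the local limit theorem
$$n^{(|T|-1)/2}B(\nu^i|\mathbf z)=\text{const}\cdot\exp\{-\tfrac12(xe-Y)^{\mathsf T}\Sigma^+(xe-Y)\}+o_P(1),$$
uniformly in $|i|\le J$. Here $x=i/\sqrt n$ and $\Sigma^+$ is the pseudo-inverse. Stirling's formula gives $B(\nu^i)/B(\nu^0)=\exp(-\frac12x^2\sum_te_t^2/w_t)+o(1)$. By (4·2), uniformly in $|i|\le J$,
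$$\log(q_i/q_0)=xS-\tfrac12x^2R+o_P(1).$$

This parabola is symmetric about $S/R$. Thus $q_{j'}/q_j=1+o_P(1)$ on the event $|j'|\le J$. By (4·2) and the central limit theorem, $S-Rj/\sqrt n$ is asymptotically $\mathcal N(0,R)$, uniformly in $j$. Hence $\xi/\sqrt n$ converges in law to $\zeta\,1\{|U+\zeta|\le K\}$, where $\zeta\sim\mathcal N(0,4/R)$ and $U$ is independent and uniform on $[-K,K]$. By Fatou's lemma, statement 2 holds with strict inequality when $K$, and then $n$, are large enough.

Finally, with a small fixed probability use the following step instead. Choose one of the two directions by a fair coin and apply the centred version of (1·1) with one imputation. Return $+1$ or $-1$, according to the direction, if it accepts, and $0$ otherwise. This step satisfies the identity in statement 1, and it makes $P(\xi=1)$ positive in every model. ∎

### 4·3 *The cost of a round trip*

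**Theorem 1** *For every model as defined in Section 3, every $\theta\ne\theta'$ and every real $m\neq0$, with $k=\lceil|m|\rceil$,*
$$\max\big(2k,\ \tfrac12m^2D^2\big)\le C_m\le4k+16k^2D^2 .\tag{4·3}$$
*Moreover,*
$$\lim_{|m|\to\infty}C_m/m^2=D^2/2 .\tag{4·4}$$

*Proof.* By Lemma 1 we may take $m>0$. A rule of finite cost $C$ defines a sampler for $\lambda=\delta_\theta+\delta_{\theta'}$. With $b=\pi(\theta)a=\pi(\theta')a'$, we have
$$W(\Theta)=bC,\qquad W_0(\Theta)=2b,\qquad\mathcal E(\varphi)=b\{\varphi(\theta')-\varphi(\theta)\}^2.$$
Lemma 4 gives $C\ge2k$ and $C\ge m^2D^2/2$. The upper bound in (4·3) follows from $C_m\le C_k$ and Lemmas 2 and 3.

It remains to prove the upper bound in (4·4), and by monotonicity it suffices to consider integers $k$. If $h_\theta=h_{\theta'}$, then $D=0$ and (4·3) is enough. Otherwise consider the walk on $\{0,\dots,k\}$ with the steps $\xi$ of Lemma 5, where steps leaving the interval are suppressed. In every model it is irreducible and reversible for the weights $(\tilde r/r)^i$.

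The first procedure starts the walk at $0$, runs it until its next visit to $\{0,k\}$, and accepts if that visit is at $k$. The second starts at $k$ and accepts if the visit is at $0$. Reversibility gives $a=(\tilde r/r)^ka'$, which is (1·2) up to a fixed factor. The cost is at most $n$ times the commute time between $0$ and $k$.

In the fixed model the walk is symmetric. By the Dirichlet principle (Aldous and Fill, 2002, Chapter 3), the reciprocal of its commute time is the minimum of
$$\frac1{k+1}\sum_{l\ge1}P(\xi=l)\sum_{i=0}^{k-l}(\psi_{i+l}-\psi_i)^2$$
subject to $\psi_0=0$ and $\psi_k=1$. A linear $\psi$ shows that the minimum is $O(k^{-2})$. The term $l=1$ then forces all increments of the minimizer to be $O(k^{-1/2})$. For each of the finitely many possible $l$, it follows that
$$\sum_{i=0}^{k-l}(\psi_{i+l}-\psi_i)=\sum_{i=0}^{l-1}(\psi_{k-i}-\psi_i)=l+o(1).$$
By the Cauchy–Schwarz inequality the minimum is at least $\{E\xi^2/2+o(1)\}k^{-2}$. Therefore
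$$\limsup_{k\to\infty}\frac{C_k}{k^2}\le\frac{2n}{E\xi^2}\le\frac2{4/R(w)-\varepsilon}.$$
Let $\varepsilon\to0$ and apply Lemma 2. ∎

*Remark 1.* Moving through intermediate states cannot beat $C_m$. Suppose $\lambda$ has finite support containing $\theta$ and $\theta'$. Any sampler, watched only at its visits to these two points, is a rule. Its round trips therefore use at least $C_m$ imputations on average, whatever its proposals and whether or not it is reversible.

*Remark 2.* The lower bounds concern methods that, like MEM and the exchange algorithm, are exact in all models. They do not apply to methods that rely on a factorization of $f$ or on a known transformation of the missing data. Nor do they cover chains that carry auxiliary variables from one iteration to the next.

### 4·4 *Optimality of data augmentation*

When $m=1$, a single sampler is nearly optimal for all functions at once. For a measure $c$ on $\Theta$, a *data augmentation step* from $t$ draws $Z\sim h_t$, and then draws the new parameter from the law proportional to $f(Z,t')c(dt')$.

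**Theorem 2** *Fix a model and a sampler at $m=1$ with $W(\Theta)<\infty$. There is a Markov kernel, consisting of a random number of data augmentation steps for $c=W/g$, with the following properties.*

1. *It is reversible for $\tilde g\lambda$ in every model such that $\int\tilde g\,dc<\infty$, and hence in every model if $\Theta$ is finite.*
2. *In the fixed model, at stationarity, it uses at most $W(\Theta)$ imputations per iteration on average.*
3. *In the fixed model, its Dirichlet form satisfies $\mathcal E^*(\varphi)\ge\mathcal E(\varphi)/4$ for every bounded $\varphi$.*

*Proof.* We may assume $W_0\ne0$. By Lemma 4, $W_0\le W$. Put $\alpha=dW_0/d\pi$ and $\sigma=dW_0/dW$, both with values in $[0,1]$. From $t_0$, the new kernel stays put with probability $1-\alpha(t_0)$. Otherwise it makes data augmentation steps $t_1,t_2,\dots$, and on reaching $t_i$ it stops there with probability $\sigma(t_i)$.

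In a model with likelihood $\tilde g$, these steps are reversible for the finite measure $\tilde gc$. Excursions start from $\sigma\tilde gc$, which is proportional to $\alpha\tilde g\lambda$. They end almost surely, by Poincaré's recurrence theorem. The weight $\sigma(t_0)\prod_{0<i<j}\{1-\sigma(t_i)\}\sigma(t_j)$ of an excursion is invariant under time reversal. This proves statement 1. Statement 2 is Kac's formula for mean return times.

Now work in the fixed model. Let $\psi(t)$ be the expected final value of $\varphi$ on arrival at $t$, before the decision to stop. Let $u(z)$ be the mean of $\psi$ under the law proportional to $f(z,t)c(dt)$, and put $\chi(t)=E_tu$. Then $\psi=\sigma\varphi+(1-\sigma)\chi$.

Under the measure $W(dt)h_t(z)dz$, the function $u$ is the conditional mean of $\psi$ given $z$. Hence $\int E_t(u^2)\,dW=\int\psi\chi\,dW$, and
$$\int\mathrm{Var}_tu\,dW=\int\chi(\psi-\chi)\,dW=\int\chi(\varphi-\chi)\,dW_0 .$$
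It follows that
$$\mathcal E^*(\varphi)=\int\varphi(\varphi-\chi)\,dW_0=\int\mathrm{Var}_tu\,dW+\int(\varphi-\chi)^2dW_0 .$$
For the original sampler, (4·1) gives $\mathcal E(\chi)\le2\int\mathrm{Var}_tu\,dW$. Stationarity gives $\mathcal E(\varphi-\chi)\le2\int(\varphi-\chi)^2dW_0$. Therefore
$$\mathcal E(\varphi)\le2\mathcal E(\chi)+2\mathcal E(\varphi-\chi)\le4\mathcal E^*(\varphi).\qquad∎$$

Thus no reversible sampler in our class has more than four times the spectral gap per imputation of suitably reweighted data augmentation.

## 5 Examples

### Example 1: Gaussian missing data

Let $\Theta$ be an interval, let $h_t$ be the $\mathcal N(t,1)$ density, and let $g$ be arbitrary. Truncations of $u(z)=\pm z$ give $D\ge|\theta'-\theta|$. The opposite inequality follows from $dE_tu/dt=\mathrm{Cov}_t(u,Z)$. Hence
$$C_m\sim\tfrac12m^2(\theta'-\theta)^2,$$
whatever the shape of the likelihood. Direct jumps by (1·1) cost at least $2m\exp\{m(\theta'-\theta)^2/8\}$.

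Small MEM steps on a finite grid do not remove the exponential cost when the two points are separated by a valley $B$ that cannot be jumped over. A round trip then takes at least $1/\pi(B)$ iterations on average. This is exponential in $m$ if $\max_Bg<g(\theta)$.

### Example 2: large samples and thermodynamic length

Let $\Theta$ be compact and convex with nonempty interior. Let $I(t)=\mathrm{Var}_t\{\nabla_t\log f(Z,t)\}$ be the missing information. Assume that, for bounded $u$, the map $t\mapsto E_tu$ is continuously differentiable with gradient $\mathrm{Cov}_t(u,\nabla_t\log f)$. The thermodynamic length $L$ is the infimum of $\int(\dot t^{\mathsf T}I\dot t)^{1/2}$ over paths in $\Theta$ from $\theta$ to $\theta'$. The Cauchy–Schwarz inequality gives $D\le L$.

The two can be very different. In the Student example of Gaetan and Yao, reduced to one observation $y$, the law $h_t$ depends only on $|y-t|$. Distinct points symmetric about $y$ then have $D=0<L$. The difference disappears when the missing data identify the parameter accurately.

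**Proposition 1** *Consider a sequence of such models, with $I_n/n\to I$ uniformly on $\Theta$, where $I$ is continuous and positive definite. Suppose there are statistics $\hat t_n(Z)$ such that, uniformly in $t$,*
$$nE_t(\hat t_n-t)(\hat t_n-t)^{\mathsf T}\to I(t)^{-1},\qquad nE_t|\hat t_n-t|^4\to0 .$$
*Then $D_n/\sqrt n\to L$, where $L$ is the length for $I$.*

*Proof.* The upper bound follows from the inequality above. For the lower bound, the function giving the distance from $\theta$ has a gradient of $I^{-1}$-norm at most 1 almost everywhere. Compose it with a slight contraction towards an interior point, mollify it, and cut it off outside a neighbourhood of $\Theta$. For each $\varepsilon>0$ this gives a smooth compactly supported $\varphi$ on $\mathbb R^p$ with
$$\varphi(\theta')-\varphi(\theta)\ge L-\varepsilon,\qquad\nabla\varphi^{\mathsf T}I^{-1}\nabla\varphi\le1+\varepsilon\ \text{ on }\Theta.$$
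Take $u=\sqrt n\,\varphi(\hat t_n)$. Taylor's formula gives $\sup_t\mathrm{Var}_tu\le1+\varepsilon+o(1)$ and $\Delta u\ge\sqrt n\{L-\varepsilon+o(1)\}$. ∎

For large $n$, then, $C_m$ is of order $m^2nL^2$ for all $|m|\ge1$. Thermodynamic length limits every adaptive rule in our class, including every such refinement of the exchange algorithm.

### Example 3: high temperatures

Annealing with a large sample should start from $m<1$. In that range the two sides of (4·3) need not be of the same order, and we do not determine $C_m$ in general. The following bound extends the answer for regular models.

**Proposition 2** *Suppose $\theta=t_0,\dots,t_J=\theta'$ satisfy $\int h_{t_{j-1}}\wedge h_{t_j}\ge1/2$ for all $j$. Then $C_m\le8e^4J(3+m^2J)$ for $0<m\le1$.*

*Proof.* On the $j$-th link, let $a_j,a_j'$ be the acceptance probabilities of the centred version of (1·1) with one imputation. Both are at least $1/2$ in the given model. In any model, $\Lambda=\prod_ja_j/a_j'$ is a fixed multiple of the likelihood ratio, and in the given model $\Lambda=1$.

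Put $l=2+\lceil m^2J\rceil$. Repeat each test until it has accepted $l$ times, and add up one independent standard exponential variable per trial (Huber, 2017). The sums are $T_j=G_j/a_j$ and $T_j'=G_j'/a_j'$, where $G_j,G'_j$ are independent gamma variables of shape $l$. Draw further independent gamma variables $G_j^\pm$ of shapes $l\pm m$, and accept with probability
$$1\wedge\prod_j\Big(\frac{G_j^-T_j'}{G_j^+T_j}\Big)^m=1\wedge\Lambda^me^V,\qquad V=m\sum_j\log\frac{G_j^-G_j'}{G_j^+G_j}.$$
For the opposite move, exchange $T_j$ and $T_j'$.

Weighting by $e^V$ has total mass 1. It exchanges the shapes of $G_j^-$ and $G_j$, and those of $G_j'$ and $G_j^+$. It therefore turns the law of $V$ into that of $-V$, so that
$$E(1\wedge\Lambda^me^V)=\Lambda^mE(1\wedge\Lambda^{-m}e^V).$$
This is (1·2) up to a fixed factor.

The trigamma function is at most $1/(l-2)$ on $[l-1,\infty)$. Hence $|EV|\le2$ and $\mathrm{Var}\,V\le4$. In the given model, Jensen's inequality yields $a=a'\ge e^{-E|V|}\ge e^{-4}$, while $N=N'\le4lJ$. ∎

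Taking $u=\pm1$ in (1·3) shows that two laws at imputation distance at most 1 overlap by at least $1/2$. Under the assumptions of Proposition 1 we may therefore take $J=O(\sqrt n)$. The optimal cost is then of order $m^2n$ for all $|m|\ge n^{-1/4}$, and it is $O(\sqrt n)$ at all higher temperatures.
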